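\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Shadowing Threshold for Energy-Efficient Power Allocation with Selfish, Throughput-Maximizing Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station can raise the energy efficiency of its cell by serving the users with the best channels. We ask how much of this multiuser diversity remains when Channel State Information (CSI) is reported selfishly and can be neither priced nor verified. Our $K$ users have independent, private, log-normal mean gains, face Rayleigh outage, and maximize their expected throughput. The base station allocates a fixed power budget once and maximizes the sum of the users' energy efficiencies. Optimizing over all randomized mechanisms and all their equilibria, we find a threshold at a shadowing standard deviation of about $3.07$~dB. Below it, the expected energy efficiency is bounded in $K$, although it is unbounded with true CSI. At and above it, the energy efficiency is unbounded, and we determine it up to a factor $1+o(1)$. A lottery in which truthful reporting is strictly dominant attains this limit, at a necessarily high outage probability. The same threshold holds for Rician and Nakagami fading.
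\end{abstract}

\begin{IEEEkeywords}Energy Efficiency, Power Allocation, Feedback, Mechanism Design, Multiuser Diversity\end{IEEEkeywords}

\section{Introduction}
A cell with many users almost always contains a few with excellent channels. Serving these users delivers many bits per Joule. To find them, the base station usually depends on their own reports.

However, the users do not pay for downlink power and have reason to distort these reports. M\'eriaux, Valentin, Lasaulce and Kieffer \cite{MVLK} modeled this conflict as a game. For their allocation algorithm, they showed that the unique Nash equilibrium divides the power uniformly, whatever the channels are. Their result concerns one deterministic algorithm. It leaves open how much a better rule could recover.

In this paper, we bound what any rule can recover and construct rules that approach the bound. We keep the cell utility and the outage function of \cite{MVLK}, and we let the base station randomize. A user who maximizes its expected throughput then faces a trade-off between high power with a small probability and low power with a larger one. Only a strong user prefers the latter, so the choice reveals the channel. The base station pays for this information with outages. Whether the information is worth its cost turns out to depend sharply on the variance of the shadowing.

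\subsection{Contributions}
We consider one allocation of a fixed budget, independent private gains, and no payments or verification. Let $v$ be the variance of the natural logarithm of a log-normal gain. Let $V_K^*$ be the optimal expected energy efficiency with true CSI, and $V_K$ the best one at an equilibrium of throughput-maximizing users.
\begin{enumerate}
\item We prove that $V_K$ is bounded in $K$ if and only if $v<1/2$, which corresponds to about $3.07$~dB. This holds for a class of fast fading laws that includes Rayleigh, Rice and Nakagami (with shape at least one).
\item For Rayleigh fading and $v\ge1/2$, we determine $V_K$ up to a factor $1+o(1)$. In particular, $V_K=(V_K^*)^{1-1/(2v)+o(1)}$. The upper bound covers every equilibrium of every mechanism. The matching mechanism has a unique equilibrium.
\item For the exponentially distributed gains of \cite{MVLK}, we show that $V_K$ is bounded while $V_K^*$ grows like $\ln^2K$. For large budgets, we locate the limit of $V_K$ within a factor of two.
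\item We mark the limits of the approach under Rayleigh outage. If users maximize their expected Signal-to-Noise Ratio (SNR) or Shannon rate, energy efficiency is bounded for every $v$. If they maximize throughput but power is plentiful, ignoring all reports is exactly optimal.
\end{enumerate}

\subsection{Paper Structure}
Sec.~\ref{sec:rel} discusses earlier work, and Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:limits} states the main theorem. Its upper bounds are proved in Sec.~\ref{sec:upper} and its lower bounds in Sec.~\ref{sec:lower}. Sec.~\ref{sec:var} varies the fading law, the users' utility and the power budget.

\section{Related Work and Novelty}\label{sec:rel}
Two lines of research are relevant. The first is wireless resource allocation with strategic feedback. The closest paper is \cite{MVLK}, which builds on the utility of Goodman and Mandayam \cite{GM} and the outage model of \cite{BL}. For throughput-maximizing schedulers, Kavitha et al.\ \cite{Kav} analyze a signaling game and propose ways to enforce truthful signals, for instance by estimating the users' behavior over time. Hong and Garcia \cite{HG} use taxes to guarantee half of the optimal throughput in a multi-cell downlink. Wang et al.\ \cite{Wang} design strategy-proof mechanisms for wireless power transfer. Scaling laws for multiuser diversity \cite{KH}, including recent ones under shadowing \cite{MEF}, assume true CSI.

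The second line is screening by lotteries. The idea that a choice among risky budgets can reveal an agent's productivity is developed by Miller, Wagner and Zeckhauser \cite{MWZ}, and our mechanism is an instance of it. Feige and Tennenholtz \cite{FT} design lotteries for which the truth is the unique best report. Honarvar, Krysta and Tang \cite{HKT} compare menus of lotteries with a common lottery in an assignment problem. We also use two standard tools: the envelope theorem \cite{MS}, and the conversion of a constraint that holds on average into one that always holds, as in \cite{Alaei}.

What we add is the limit of such screening under outage and a power constraint. To our knowledge, neither the threshold nor the scaling law has appeared before.

\section{System Model}\label{sec:model}
\subsection{Wireless Scenario}
One base station serves $K$ users on separate subbands, with powers $p_k\ge0$ and $\sum_kp_k\le P$. We absorb the noise power and the outage threshold into the gain $g_k$, and set the transmission rate to one. As in \cite{MVLK}, a packet for user $k$ is received with probability $f(g_kp_k)$, where
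\begin{equation}\label{eq:f}
f(\gamma)=e^{-1/\gamma},\qquad f(0)=0 .
\end{equation}
The gains are i.i.d.\ with a publicly known law, and only user $k$ knows $g_k$. We write $t=\ln g$ and denote the density of $t$ by $\rho$. Two laws are studied.
\begin{itemize}
\item \emph{Log-normal gains:} $\rho(t)=(2\pi v)^{-1/2}e^{-t^2/(2v)}$. Here $g_k$ is the mean gain under shadowing. Expression \eqref{eq:f} is then exact for Rayleigh fast fading that is unknown when the user reports.
\item \emph{Exponential gains:} $\rho(t)=\exp(t-e^t)$. This is the law used in \cite{MVLK}.
\end{itemize}
The scale of $g$ is fixed without loss of generality, by the choice of the unit of power.

\subsection{Utilities of the Cell and of the Users}
The energy-efficient utility of the cell is
\begin{equation}
u_{BS}=\sum_{k=1}^K\frac{f(g_kp_k)}{p_k},
\end{equation}
where a term with $p_k=0$ is zero. User $k$ maximizes the expectation of its effective throughput $f(g_kp_k)$.

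The users of \cite{MVLK} maximize their SNR. Since $f$ is increasing, the two utilities rank deterministic allocations identically and give the same pure equilibria in the game of \cite{MVLK}. They rank lotteries differently. We treat expected SNR separately in Sec.~\ref{sec:concave}.

\subsection{Definition of the Game}
\begin{definition}
A \emph{mechanism} consists of a message set for each user and a possibly randomized map from message profiles to power vectors that always satisfy $\sum_kp_k\le P$. An \emph{equilibrium} assigns to each user and each gain a possibly random message that maximizes the user's expected utility, given the strategies of the others. All maps are measurable.
\end{definition}

A message can be a plan for an interactive protocol. The base station learns nothing about the gains except through messages, and it makes one allocation. We write $U=\E[u_{BS}]$ for the utility of an equilibrium, evaluated with the true gains.

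\begin{definition}
$V_K$ is the supremum of $U$ over all mechanisms and all their equilibria. The benchmark with true CSI is $V_K^*=\E[\max_{\mathbf p}u_{BS}]$.
\end{definition}

An additional user can be ignored, so $V_K$ is nondecreasing and has a limit $V_\infty\in(0,\infty]$. By comparison, $f(\gamma)\le6\gamma^3$ shows that the uniform allocation of \cite{MVLK} has $U\le6P^2\E[g^3]/K$, which tends to zero.

\section{Limits of Energy Efficiency}\label{sec:limits}
Unless stated otherwise, asymptotics are for $K\to\infty$ with $P$ and $v$ fixed. For log-normal gains, put
\begin{equation}
\tau=\sqrt{2v\ln K}-v,\qquad\theta=2-\frac1v .
\end{equation}
Completing the square gives
\begin{equation}\label{eq:edge}
Ke^{\tau+s}\rho(\tau+s)=e^{2\tau-s\tau/v}\chi(s),\qquad
\chi(s)=\frac{e^{v/2+s-s^2/(2v)}}{\sqrt{2\pi v}} .
\end{equation}

\subsection{True CSI}
\begin{proposition}\label{prop:true}
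For log-normal gains, $V_K^*\sim4e^{-2}Pe^{2\tau}$. For exponential gains, $V_K^*\sim4e^{-2}P\ln^2K$.
\end{proposition}
\begin{IEEEproof}
Fix $\delta\in(0,1)$. Let $g_\pm=e^{\tau\pm\delta}$ in the first case and $g_\pm=(1\pm\delta)\ln K$ in the second. By \eqref{eq:edge} or by direct calculation, respectively,
\[
K\E[g;\,g>g_+]=o(g_+^2),\qquad K\Pr(g\ge g_-)/g_-\to\infty .
\]
We have $f(gp)/p\le\min\{4e^{-2}g^2p,\,g\}$. Using the first bound for $g\le g_+$ and the second otherwise gives $V_K^*\le(4e^{-2}P+o(1))g_+^2$.

With probability tending to one, at least $\lfloor2Pg_-\rfloor$ users have $g\ge g_-$. Giving that many of them the power $1/(2g_-)$ yields $V_K^*\ge(4e^{-2}P-o(1))g_-^2$. Let $\delta\to0$.
\end{IEEEproof}

\subsection{Selfish CSI}
The leading constant with selfish CSI comes from a scalar differential equation. For $0\le\theta<2$ and $\lambda>0$, let $m_\lambda$ solve
\begin{equation}\label{eq:ode}
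m'(x)=\lambda-m(x)\bigl(1+\theta x-\ln m(x)\bigr),\qquad m(0)=0,
\end{equation}
with $0\ln0=0$. The right side is locally log-Lipschitz in $m$ and grows like $m\ln m$. By Osgood's criteria, there is a unique solution on $[0,\infty)$. It is positive for $x>0$, since $m'>0$ wherever $m=0$. Define
\begin{equation}
\Lambda(\theta)=\sup\{\lambda>0:\ m_\lambda\text{ is bounded}\}.
\end{equation}

\begin{lemma}\label{lem:ode}
We have $1\le\Lambda(\theta)<\infty$ and $\Lambda(0)=1$. If $\lambda<\Lambda(\theta)$, then $m_\lambda$ is bounded. If $\lambda>\Lambda(\theta)$, then $b(x)=\ln m_\lambda(x)-\theta x$ tends to infinity.
\end{lemma}
\begin{IEEEproof}
For $\lambda>\lambda'$, the difference $m_\lambda-m_{\lambda'}$ has a positive derivative wherever it vanishes. It is therefore positive for $x>0$, which proves boundedness for $\lambda<\Lambda$.

If $\lambda<1$, then $m'<0$ wherever $m=1$, so $m<1$ throughout and $\Lambda\ge1$. Maximizing over $m$ in \eqref{eq:ode} gives $m'\ge\lambda-e^{\theta x}$. This proves $\Lambda(0)=1$. It also gives $b(1)>3$ for $\lambda=e^2+e^5$. Since $b'=\lambda/m+b-1-\theta>b-3$, that solution is unbounded, and $\Lambda<\infty$.

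Now let $\Lambda<\lambda'<\lambda$ and $n=m_{\lambda'}$. For $x>0$,
\[
n''=(\ln n-\theta x)n'-\theta n\le(\ln n-\theta x)n' .
\]
If $n'$ were ever nonpositive, it would thus remain so. As $n$ is unbounded, it increases to infinity. The function $d=\ln(m_\lambda/n)>0$ satisfies
\[
d'=d+\frac{\lambda}{m_\lambda}-\frac{\lambda'}n\ge d-\frac{\lambda'}n(1-e^{-d})\ge d\Bigl(1-\frac{\lambda'}n\Bigr).
\]
Hence $d$ grows at least exponentially, and $b=\ln n+d-\theta x\to\infty$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Consider throughput-maximizing users and the outage function \eqref{eq:f}.
\begin{enumerate}
\item[(a)] For log-normal gains with $v<1/2$, let $c_v=4e^{-2}/(1-2v)^2$. Then $V_K\le e^{2v}c_vP$ for all $K$ and $P$, and $\liminf_{P\to\infty}V_\infty/P\ge c_v$.
\item[(b)] For log-normal gains with $v\ge1/2$ and every fixed $P>0$,
\begin{equation}\label{eq:main}
V_K\sim\frac{e}{\Lambda(\theta)}\,P\Bigl(\frac\tau v\Bigr)^2e^{\theta\tau}.
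\end{equation}
In particular, $V_K\sim4eP\ln K$ for $v=1/2$.
\item[(c)] For exponential gains, $V_K\le11.3P$ for all $K$ and $P$, and $\liminf_{P\to\infty}V_\infty/P\ge5.8$.
\end{enumerate}
All lower bounds hold already for mechanisms in which reporting the true gain, clipped to an interval, is strictly dominant.
\end{theorem}

The threshold $v=1/2$ is a standard deviation of $10/(\sqrt2\ln10)\approx3.07$~dB. With Proposition~\ref{prop:true}, the theorem gives
\begin{equation}
\lim_{K\to\infty}\frac{\ln V_K}{\ln V_K^*}=\max\Bigl\{0,\,1-\frac1{2v}\Bigr\}.
\end{equation}
For shadowing of $3$, $4$, $6$ and $8$~dB, this exponent is $0$ and about $0.41$, $0.74$ and $0.85$, respectively.

\section{Selfish Channel State Reporting}\label{sec:upper}
\subsection{Equilibrium Conditions}
Fix a mechanism and an equilibrium with $U>0$. Let $\mu_t$ be the law of $p_k$ given $\ln g_k=t$, averaged over $k$. Since the gains are independent, a user with log-gain $t$ who imitates log-gain $r$ obtains exactly the law of power that it would obtain at $r$. Averaging the equilibrium inequalities over the users gives
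\begin{equation}\label{eq:ic}
W(t):=\int f(e^tp)\,\mu_t(\mathrm dp)=\max_r\int f(e^tp)\,\mu_r(\mathrm dp).
\end{equation}
As $U>0$, some $\mu_r$ has mass on $p>0$. Hence $0<W\le1$ everywhere. The next lemma reduces the whole mechanism to this function.

\begin{lemma}\label{lem:env}
$W$ is nondecreasing and Lipschitz. Put $A=W'/W$ and $y(t)=Ke^t\rho(t)W(t)$. Then, almost everywhere,
\begin{equation}\label{eq:local}
A>0,\qquad We^A\le1,\qquad \frac{y'}y=A+1+\frac{\rho'}\rho .
\end{equation}
Moreover,
\begin{equation}\label{eq:global}
U=\int Ay\dd t,\qquad P\ge\int y\,\frac{e^{A-2t}}A\dd t .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $p>0$, write $z=e^{-t}/p$. Then $f(e^tp)=e^{-z}$, whose derivative in $t$ is $ze^{-z}\in(0,1/e]$. So $W$ is a maximum of nondecreasing, differentiable, $1/e$-Lipschitz functions. The function with index $r=t$ touches $W$ from below at $t$. Wherever $W$ is differentiable, this gives
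\begin{equation}\label{eq:env}
W'(t)=\int_{p>0}ze^{-z}\,\mu_t(\mathrm dp).
\end{equation}
Since $f(e^tp)/p=e^tze^{-z}$, the expected energy efficiency at log-gain $t$ is $e^tW'(t)$. This proves the formula for $U$.

By \eqref{eq:env}, $A(t)$ is the mean of $z$ under the probability measure $e^{-z}\mu_t/W(t)$ on $\{p>0\}$. Jensen's inequality for the convex functions $e^z$ and $e^z/z$ gives
\[
1\ge\mu_t(p>0)\ge We^A,\qquad \int p\,\mu_t(\mathrm dp)\ge e^{-t}W\frac{e^A}A .
\]
Integrating the second inequality against $K\rho$ gives the bound on $P$. The formula for $y'$ follows from the definition of $y$.
\end{IEEEproof}

Both $y$ and $Ay$ are at most $Ke^t\rho(t)$. This justifies the integrations by parts below.

\subsection{Weak Shadowing and Exponential Gains}
Let $Z=\int y$, and let a bar denote the mean under the density $y/Z$. The function $e^{A-2t-\ln A}$ is jointly convex in $(A,t)$. Thus \eqref{eq:global} gives $U=Z\bar A$ and $P\ge Ze^{\bar A-2\bar t}/\bar A$, that is,
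\begin{equation}\label{eq:jensen}
U\le P\bar A^2e^{2\bar t-\bar A}.
\end{equation}

For log-normal gains, $\rho'/\rho=-t/v$. From $\int y'=0$ and \eqref{eq:local}, we get $\bar t=v(\bar A+1)$. For every $v$, therefore,
\begin{equation}\label{eq:tradeoff}
U\le e^{2v}P\,\bar A^2e^{(2v-1)\bar A}.
\end{equation}
This explains the threshold. Shifting service to stronger users by raising $\bar A$ gains a factor $e^{2v\bar A}$, while the outages that deter weaker users cost a factor $e^{-\bar A}$. For $v<1/2$, the right side is maximal at $\bar A=2/(1-2v)$, which proves the upper bound in Theorem~\ref{thm:main}(a).

For exponential gains, $\rho'/\rho=1-e^t$. Now $\int y'=0$ gives $e^{\bar t}\le\overline{e^t}=\bar A+2$. By \eqref{eq:jensen}, $U/P\le\bar A^2(\bar A+2)^2e^{-\bar A}$. The maximum is at $\bar A=1+\sqrt5$ and is less than $11.3$. This proves the upper bound in (c).

\subsection{Strong Shadowing}
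We now prove the upper bound in \eqref{eq:main}. Fix $\delta>0$ and $0<\lambda<\Lambda(\theta)$. Let $m=m_\lambda$, $M=\sup m<\infty$, and
\[
T=\tau+\delta,\qquad\kappa=T/v,\qquad Q=Pe^{1+\theta T}.
\]
We take $K$ large. Constants may depend on $v,P,\delta,\lambda$, but not on $K$, the mechanism or the equilibrium.

\emph{Users with $t\le T$.} Define
\[
u(t)=A+1-\frac tv+\theta(T-t)=A+1-2t+\theta T,
\]
and let $u_+=\max\{u,0\}$. For $t\le T$, we have $A\le\kappa+u_+$. The power bound in \eqref{eq:global} hence implies
\begin{equation}\label{eq:Q}
\int_{-\infty}^Ty\,\frac{e^u}{\kappa+u_+}\dd t\le Q .
\end{equation}
The function $m(T-t)y(t)$ vanishes at $T$ and at $-\infty$, so its derivative integrates to zero. Substituting \eqref{eq:ode} and \eqref{eq:local} gives
\begin{equation}\label{eq:cal}
\lambda\int_{-\infty}^Ty\dd t=\int_{-\infty}^Ty\,m\,(1+u-\ln m)\dd t,
\end{equation}
where $m$ is evaluated at $T-t$. The quantity $m(1+u-\ln m)$ is at most $e^u$, by maximization over $m$. It is also at most $1+Mu_+$, because $m(1-\ln m)\le1$. Using $u_+\le e^u$ and $u_+^2\le e^u$, we obtain
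\[
(\kappa+u_+)\,m(1+u-\ln m)\le\kappa e^u+u_+(1+Mu_+)\le(\kappa+1+M)e^u .
\]
By \eqref{eq:Q} and \eqref{eq:cal},
\begin{equation}\label{eq:mass}
\int_{-\infty}^Ty\dd t\le\frac{(\kappa+1+M)Q}\lambda .
\end{equation}
Likewise, $u_+(\kappa+u_+)\le(\kappa+1)e^u$ gives $\int_{-\infty}^Tu_+y\dd t\le(\kappa+1)Q$. Together,
\begin{equation}\label{eq:bulk}
\int_{-\infty}^TAy\dd t\le\int_{-\infty}^T(\kappa+u_+)y\dd t\le(1+o(1))\frac{\kappa^2Q}\lambda .
\end{equation}

\emph{Users with $t>T$.} These users are so rare that we need the constraint $We^A\le1$, which says that nobody is served with probability above one. By \eqref{eq:edge} and the monotonicity of $W$, the integral of $y$ over $[\tau,\tau+1/\tau]$ is at least a positive constant times $W(\tau)e^{2\tau}/\tau$. By \eqref{eq:mass}, it is $O(\tau e^{\theta\tau})$. Hence, for some constant $C\ge1$,
\[
W(\tau)\le C\tau^2e^{-\tau/v}.
\]
The constraint $We^A\le1$ reads $(e^t\ln W)'\le0$. For $s\ge0$, it yields
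\[
W(\tau+s)\le W(\tau)^{e^{-s}}\le C\tau^2\exp(-e^{-s}\tau/v).
\]
Let $\eta=\delta+e^{-\delta}-1>0$. Since $s+e^{-s}$ is increasing on $[0,\infty)$, \eqref{eq:edge} gives
\[
y(\tau+s)\le C\tau^2e^{\theta\tau-\eta\tau/v}\chi(s)\qquad(s\ge\delta).
\]
Finally, $Ay=y'+(t/v-1)y$, so
\begin{equation}\label{eq:tail}
\int_T^\infty Ay\dd t\le\int_T^\infty\frac tv\,y\dd t=O\bigl(\tau^3e^{\theta\tau-\eta\tau/v}\bigr)=o(Q).
\end{equation}

Adding \eqref{eq:bulk} and \eqref{eq:tail} shows that $V_K\le(1+o(1))\lambda^{-1}e^{1+\theta\delta}P(\tau/v)^2e^{\theta\tau}$. Letting $\delta\to0$ and $\lambda\uparrow\Lambda(\theta)$ proves the upper bound in Theorem~\ref{thm:main}(b).

\section{Truthful Energy-Efficient Power Allocation}\label{sec:lower}
\subsection{Algorithm Design Principle}
Jensen's inequality in Lemma~\ref{lem:env} is tight when each report leads to a single nonzero power. We therefore use a \emph{menu}: a compact interval $I=[t_0,t_1]$ of reports, with a continuous probability $q:I\to(0,1]$ and a continuous power $p:I\to(0,\infty)$. Let $\hat t$ be the point of $I$ nearest to $t$. The menu is \emph{truthful} if, for every $t$, the unique maximizer of $q(r)f(e^tp(r))$ on $I$ is $r=\hat t$.

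Let $A$ be any positive Lipschitz function on $I$ with $A+A'>0$ almost everywhere, and set
\begin{equation}\label{eq:menu}
p(r)=\frac{e^{-r}}{A(r)},\qquad q(r)=\exp\Bigl(-\int_r^{t_1}(A+A')\Bigr).
\end{equation}
This menu is truthful, because
\[
\frac{\partial}{\partial r}\ln\bigl[q(r)f(e^tp(r))\bigr]=\bigl(A(r)+A'(r)\bigr)(1-e^{r-t}).
\]
On $I$, the throughput $W=qe^{-A}$ of a truthful user satisfies $W'/W=A$, as in Lemma~\ref{lem:env}.

If the budget were ignored, a menu would have the expected total power and utility
\begin{equation}
X=K\,\E\bigl[q(\hat t)p(\hat t)\bigr],\qquad Y=K\,\E\Bigl[q(\hat t)\frac{f(e^tp(\hat t))}{p(\hat t)}\Bigr].
\end{equation}

\subsection{Algorithm}
Algorithm~\ref{alg} enforces the budget through a test that does not involve the user's own report.

\begin{algorithm}
\caption{Power allocation from a menu}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Menu $(q,p)$ with $p_{\max}=\max_Ip<P$, reports $r_1,\dots,r_K\in I$.
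\STATE Independently for each $k$, set $\xi_k\gets p(r_k)$ with probability $q(r_k)$, and $\xi_k\gets0$ otherwise.
\STATE For each $k$, set $p_k\gets\xi_k$ if $\sum_{j\ne k}\xi_j\le P-p_{\max}$, and $p_k\gets0$ otherwise.
\RETURN $(p_1,\dots,p_K)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Let a truthful menu satisfy $X\ge P$ and $\varepsilon:=(p_{\max}/P)^{1/3}<1/3$. Run Algorithm~\ref{alg} with $q$ multiplied by $(1-2\varepsilon)P/X$. Then the power constraint always holds, reporting $\hat t$ is strictly dominant, and the unique equilibrium has
\[
U\ge(1-3\varepsilon)P\,\frac YX .
\]
\end{lemma}
\begin{IEEEproof}
If any user passes the test in line 2, then $\sum_j\xi_j\le P$. Otherwise no power is allocated. So the output is feasible.

The test for user $k$ is independent of $r_k$ and $\xi_k$. It succeeds with positive probability for all reports of the others, because all scaled probabilities are below one. The user's expected throughput is thus a positive multiple of $q(r_k)f(g_kp(r_k))$, which proves strict dominance.

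At the equilibrium, $\sum_{j\ne k}\xi_j$ has mean at most $(1-2\varepsilon)P$ and variance at most $p_{\max}P=\varepsilon^3P^2$. Since $P-p_{\max}\ge(1-\varepsilon)P$, Chebyshev's inequality shows that the test fails with probability at most $\varepsilon$. Hence $U\ge(1-\varepsilon)(1-2\varepsilon)PY/X$.
\end{IEEEproof}

\subsection{Performance for Weak Shadowing and Exponential Gains}
Take a constant $A=\alpha>1$ in \eqref{eq:menu}. The base station then inverts the reported gain $g$ and serves it with probability proportional to $g^\alpha$. We have
\begin{equation}\label{eq:power}
\frac YX\ge\alpha^2e^{-\alpha}\,\frac{\E[g^{\alpha+1};\,t\in I]}{\E[e^{(\alpha-1)\hat t}]}.
\end{equation}
For fixed $I$, $X$ is proportional to $K$ and $\varepsilon\to0$ as $P\to\infty$. Apply Lemma~\ref{lem:alg}, and let first $K\to\infty$, then $P\to\infty$, and then $I\uparrow\mathbb R$. By dominated convergence,
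\[
\liminf_{P\to\infty}\frac{V_\infty}P\ge\alpha^2e^{-\alpha}\,\frac{\E[g^{\alpha+1}]}{\E[g^{\alpha-1}]}.
\]
For log-normal gains, the right side is $\alpha^2e^{(2v-1)\alpha}$, which equals $c_v$ at $\alpha=2/(1-2v)$. For exponential gains, it is $\alpha^3(\alpha+1)e^{-\alpha}$, which exceeds $5.8$ at $\alpha=4$. This completes Theorem~\ref{thm:main}(a) and (c).

\subsection{Performance for Strong Shadowing}
To reach the constant in \eqref{eq:main}, we build the menu from an unbounded solution of \eqref{eq:ode}. Fix $\lambda>\Lambda(\theta)$ and let $m=m_\lambda$. By Lemma~\ref{lem:ode}, there is an $x_0>0$ with $\ln m(x_0)-\theta x_0\ge3$. Define
\[
b(x)=\begin{cases}\ln m(x)-\theta x,&0<x\le x_0,\\ b(x_0)+(x-x_0)/v,&x>x_0.\end{cases}
\]
Fix $0<\delta<x_0/2$. For $x\ge\delta$, let
\[
\phi(x)=\exp\Bigl(-\int_\delta^xb\Bigr),\qquad\psi(x)=\phi(x)e^{b(x)+\theta x}.
\]
Both functions have Gaussian tails and do not depend on $K$. On $[\delta,x_0]$, we have $\psi=\phi m$, and \eqref{eq:ode} gives $\psi'=\lambda\phi-\psi$. Beyond $x_0$, we have $\psi'=(2-b)\psi\le-\psi$. Integrating,
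\begin{equation}\label{eq:ratio}
\int_\delta^\infty\psi\le\lambda\int_\delta^\infty\phi+m(\delta).
\end{equation}
As $\delta\to0$, $m(\delta)\to0$. The integral of $\phi$ stays bounded away from zero, because $b$ is bounded above on $(0,x_0]$.

Use the menu \eqref{eq:menu} with
\[
I=[0,\tau-\delta],\qquad A(t)=\frac tv-1+b(\tau-t).
\]
The function $A$ is constant on $[0,\tau-x_0]$. Hence $A=\tau/v+O(1)$ and $A'=O(1)$ uniformly on $I$. For large $K$, the menu is therefore truthful, and $p_{\max}\to0$. Since $q(\tau-\delta)=1$, \eqref{eq:edge} gives
\[
X\ge\frac1{A(\tau-\delta)}\int_{\tau-\delta}^{\tau-\delta/2}Ke^{-t}\rho(t)\dd t\to\infty .
\]
So Lemma~\ref{lem:alg} applies with $\varepsilon\to0$. It remains to compute $Y/X$.

On $I$, let $y=Ke^t\rho\,qe^{-A}$. Then $y'/y=b(\tau-t)$, so $y(\tau-x)=y_1\phi(x)$ with $y_1=y(\tau-\delta)$. It follows that
\[
Y\ge\int_IAy\dd t=(1+o(1))\,y_1\frac\tau v\int_\delta^\infty\phi .
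\]
The power density $D=K\rho\,qp=ye^{A-2t}/A$ on $I$ satisfies
\[
D(\tau-x)=y_1e^{-1-\theta\tau}\frac{\psi(x)}{A(\tau-x)} .
\]
Users with $t<0$ add $D(0)/(2\rho(0))$ to $X$. By the Gaussian tail bound, users with $t>\tau-\delta$ add at most $D(\tau-\delta)\,v/(\tau-\delta)$. Both terms are $o(\int_ID)$, since $\psi(\tau)\to0$ and $\tau\to\infty$. Thus
\[
X=(1+o(1))\,y_1e^{-1-\theta\tau}\frac v\tau\int_\delta^\infty\psi .
\]
Lemma~\ref{lem:alg} now yields
\[
U\ge(1-o(1))\,eP\Bigl(\frac\tau v\Bigr)^2e^{\theta\tau}\,\frac{\int_\delta^\infty\phi}{\int_\delta^\infty\psi}.
\]
By \eqref{eq:ratio}, the last factor has lower limit at least $1/\lambda$ as $\delta\to0$. Letting $\lambda\downarrow\Lambda(\theta)$ completes the proof of Theorem~\ref{thm:main}.

For users with $t\in I$, this mechanism has a packet success probability of $e^{-\tau/v+O(1)}$, which tends to zero. Some such loss of reliability is necessary. Suppose every transmission at an equilibrium succeeds with probability at least $e^{-\alpha}$. Then $A\le\alpha$ in Lemma~\ref{lem:env}, and for $v\ge1/2$, \eqref{eq:tradeoff} gives $U\le e^{2v}P\alpha^2e^{(2v-1)\alpha}$ for all $K$.

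\section{Variations of the Model}\label{sec:var}
\subsection{Other Fast Fading Laws}
Let the fast fading gain $G$ have hazard rate $h$, and put $H(z)=\int_0^zh$. The success probability becomes $f(\gamma)=\Pr(G\gamma\ge1)=e^{-H(1/\gamma)}$. Call the law \emph{regular} if $h$ is continuous, positive and nondecreasing on $(0,\infty)$, with a finite limit $h_\infty$. Rayleigh fading, Rician fading and Nakagami fading with shape at least one are regular, since their gain densities are log-concave with exponential tails.

\begin{theorem}
For log-normal gains, throughput-maximizing users, any regular fading law and any $P>0$, $V_\infty$ is finite if and only if $v<1/2$.
\end{theorem}
\begin{IEEEproof}
Let $v<1/2$, and define $W$, $y$, $Z$ and $z$ as in Sec.~\ref{sec:upper}. The functions $ze^{-H(z)}$ and $zh(z)e^{-H(z)}$ are bounded. The argument for \eqref{eq:env} thus shows that $W$ is Lipschitz, with $W'=\int_{p>0}zh(z)e^{-H(z)}\,\mu_t(\mathrm dp)$. Let bars now denote means under the probability measure $Z^{-1}Ke^te^{-H(z)}\mu_t(\mathrm dp)\rho(t)\dd t$ on $\{p>0\}$. Then
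\[
U=Z\bar z,\qquad P\ge Z\,\overline{e^{H(z)-2t}/z},\qquad\bar t=v\bigl(\overline{zh(z)}+1\bigr)\le v(h_\infty\bar z+1),
\]
where the formula for $\bar t$ is $\int y'=0$. Choose $\beta\in(2vh_\infty,h_\infty)$ and $C$ such that $H(z)\ge\beta z-C$ for all $z$. Jensen's inequality gives
\[
U\le e^{C+2v}P\,\bar z^2e^{-(\beta-2vh_\infty)\bar z},
\]
which is bounded independently of $K$ and the mechanism.

Let $v\ge1/2$. Fix a large $z$ and put $\alpha=zh(z)$, so that $\alpha\ge H(z)$ and $\alpha>1$. On $I=[0,t_1]$, take $p(r)=e^{-r}/z$ and $q(r)=e^{\alpha(r-t_1)}$. The derivative of $\ln[q(r)f(e^tp(r))]$ in $r$ is $zh(z)-z'h(z')$ with $z'=ze^{r-t}$. It has the sign of $t-r$, so the menu is truthful.

For large $t_1$, we have $\E[g^{\alpha+1};\,t\in I]\ge\frac12\E[g^{\alpha+1}]$. Also $\E[e^{(\alpha-1)\hat t}]\le1+\E[g^{\alpha-1}]\le2\E[g^{\alpha-1}]$. The calculation in \eqref{eq:power} then gives
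\[
\frac YX\ge\frac{z^2}4e^{2v\alpha-H(z)}\ge\frac{z^2}4 .
\]
The proof of Lemma~\ref{lem:alg} does not use the form of $f$. Letting $K\to\infty$ gives $V_\infty\ge(1-3(zP)^{-1/3})Pz^2/4$, and $z$ can be arbitrarily large.
\end{IEEEproof}

\subsection{Users Who Maximize SNR or Shannon Rate}\label{sec:concave}
We return to the outage function \eqref{eq:f}. Unbounded growth needs users with a nonconcave utility.

\begin{proposition}
Let the users maximize $\E[\omega(g_kp_k)]$, where $\omega$ is increasing and concave with $\omega(0)=0$ and $\omega'(0)=1$. For either gain law, every equilibrium of every mechanism satisfies
\[
U\le C_\omega P\,\E[g^2],\qquad C_\omega=\sup_{\gamma>0}\frac{f(\gamma)}{\gamma\,\omega(\gamma)}<\infty .
\]
For $\omega(\gamma)=\gamma$, we have $C_\omega=4e^{-2}$, and the bound is tight as first $K\to\infty$ and then $P\to\infty$.
\end{proposition}
\begin{IEEEproof}
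As in \eqref{eq:ic}, $S(g)=\int\omega(gp)\,\mu_{\ln g}(\mathrm dp)=\max_r\int\omega(gp)\,\mu_r(\mathrm dp)$. By concavity, $S(g)/g$ is nonincreasing and at most $\int p\,\mu_{\ln g}(\mathrm dp)$. Chebyshev's association inequality gives
\[
U\le C_\omega K\,\E\Bigl[g^2\,\frac{S(g)}g\Bigr]\le C_\omega\E[g^2]\,K\,\E\Bigl[\frac{S(g)}g\Bigr]\le C_\omega P\,\E[g^2].
\]
For tightness, take $p(r)=e^{-r}/2$ and $q(r)=e^{r-t_1}$. All reports give the same expected power, so reporting $\hat t$ is an equilibrium of Algorithm~\ref{alg}. The utility estimate of Lemma~\ref{lem:alg} applies to this equilibrium, with $Y/X\ge4e^{-2}\E[g^2;\,t\in I]$. Let $I\uparrow\mathbb R$.
\end{IEEEproof}

With the SNR utility and the exponential gains of \cite{MVLK}, the sharp limit is thus $8e^{-2}P\approx1.08P$.

\subsection{Plentiful Power}
Let $p^\circ$ maximize $J(p)=\E[f(gp)/p]$. It exists for both gain laws, since $J$ is continuous and vanishes at $0$ and $\infty$.

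\begin{proposition}
For throughput-maximizing users, the outage function \eqref{eq:f} and either gain law, $V_K\le KJ(p^\circ)$. If $P\ge Kp^\circ$, giving $p^\circ$ to every user attains this bound.
\end{proposition}
\begin{IEEEproof}
For both laws, $c=1/g$ has a smooth density $\varrho$ that vanishes at $0$ and $\infty$, increases up to a mode $c_0$, and then decreases. By \eqref{eq:ic},
\[
L(c):=W(-\ln c)=\max_r\int_{p>0}e^{-c/p}\,\mu_r(\mathrm dp)
\]
is log-convex, with $0<L(c)\le e^{-c/P}$. Hence $\ln L(c)/c$ is nondecreasing. Define $p_0$ by $L(c_0)=e^{-c_0/p_0}$. Then $L(c)\le e^{-c/p_0}$ for $c\le c_0$, and the inequality is reversed for $c\ge c_0$. By \eqref{eq:env}, the expected energy efficiency at $c$ is $-L'(c)$. Therefore
\[
\frac UK=-\int L'\varrho\dd c=\int L\varrho'\dd c\le\int e^{-c/p_0}\varrho'\dd c=J(p_0)\le J(p^\circ).
\]
The constant allocation is feasible when $P\ge Kp^\circ$.
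\end{IEEEproof}

In this regime, the uniform equilibrium of \cite{MVLK} cannot be improved once the base station lowers its budget to $Kp^\circ$.

\section{Conclusion}
We bounded the energy efficiency of every one-shot mechanism without payments or verification when users report independent private gains. For throughput-maximizing users, a fixed budget and log-normal shadowing, the multiuser diversity gain is unbounded exactly when $v\ge1/2$. Under Rayleigh outage, we found its growth in this range, including the leading constant, and attained it with strictly dominant truthful reports.

Some questions remain. Below the threshold, our bounds on $V_\infty$ for large budgets differ by the factor $e^{2v}<e$. We have no closed form for $\Lambda(\theta)$ when $\theta>0$. Protocols that link allocations across independent realizations of the gains, or that use unforgeable acknowledgments, lie outside our upper bounds.

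\begin{thebibliography}{13}
\bibitem{MVLK} F.~M\'eriaux, S.~Valentin, S.~Lasaulce, and M.~Kieffer. An energy-efficient power allocation game with selfish channel state reporting in cellular networks. arXiv:1209.4218, 2012.
\bibitem{GM} D.~J. Goodman and N.~B. Mandayam. Power control for wireless data. \emph{IEEE Personal Communications}, 7(2):48--54, 2000.
\bibitem{BL} E.~V. Belmega and S.~Lasaulce. Energy-efficient precoding for multiple-antenna terminals. \emph{IEEE Trans. Signal Processing}, 59(1), 2011.
\bibitem{Kav} V.~Kavitha, E.~Altman, R.~El-Azouzi, and R.~Sundaresan. Opportunistic scheduling in cellular systems in the presence of noncooperative mobiles. \emph{IEEE Trans. Information Theory}, 58(3), 2012.
\bibitem{HG} M.~Hong and A.~Garcia. Mechanism design for base station association and resource allocation in downlink OFDMA network. arXiv:1204.6105, 2012.
\bibitem{Wang} Z.~Wang, T.~Alpcan, J.~S. Evans, and S.~Dey. Truthful mechanism design for wireless powered network with channel gain reporting. \emph{IEEE Trans. Communications}, 67(11), 2019.
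\bibitem{KH} R.~Knopp and P.~A. Humblet. Information capacity and power control in single-cell multiuser communications. In \emph{Proc. IEEE ICC}, 1995.
\bibitem{MEF} Y.~Murin, A.~\"O. Ercan, and N.~Farsad. Multi-user diversity scaling in heavy-tailed fading. arXiv:2607.23135, 2026.
\bibitem{MWZ} N.~Miller, A.~F. Wagner, and R.~J. Zeckhauser. Solomonic separation: Risk decisions as productivity indicators. \emph{Journal of Risk and Uncertainty}, 46:265--297, 2013.
\bibitem{FT} U.~Feige and M.~Tennenholtz. Responsive lotteries. In \emph{Proc. SAGT}, 2010.
\bibitem{HKT} M.~Honarvar, J.~Krysta, and E.~Tang. Vertical assignment with outside options. arXiv:2602.10428, 2026.
\bibitem{MS} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70(2):583--601, 2002.
\bibitem{Alaei} S.~Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM Journal on Computing}, 43(2), 2014.
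\end{thebibliography}

\end{document}
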